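# A Short Proof of the Task-order Formula for Continual Learning of Multiple Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much a network forgets depends on the order in which it meets its tasks. For a linear teacher-student model with latent factors, Li and Hiratani (2025) expressed this dependence through the upper-triangular part of the task correlation matrix, by expanding products of correlated random matrices. Here, we prove their formula from one telescoping sum. The triangular system in the formula says that a certain residual is independent of each task's input, and this independence makes the remainder of the sum small. The argument treats the trained weights exactly, needs only two elementary Gaussian fourth moments, and gives an explicit error bound at finite size.

## 1. Introduction

A network trained on one task after another tends to lose what it learned first (McCloskey & Cohen, 1989), and the size of this loss changes when the tasks are rearranged (Bell & Lawrence, 2022; Lin et al., 2023). Li and Hiratani (2025, Theorem 3.1) computed the effect in a linear model with any number of correlated tasks. When the latent dimension is small relative to the input dimension, the average final error converges to an explicit function of the input and output correlation matrices. Their rules for ordering tasks come from perturbing this function.

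Although the formula is compact, its derivation has four stages:

1. The pseudo-inverses and projections in the learning rule are approximated using scaled transposes.
2. The resulting products are expanded into alternating sums over increasing chains of tasks.
3. The leading term of each trace is extracted with Isserlis' theorem.
4. The chains are resummed into a matrix inverse.

The last three stages are carried out for the cross term of the error and again for the quadratic term.

In this work, we show that none of these stages is needed. Starting from the input of a test task, we regress out the training inputs one at a time, from the last task to the first. The regression coefficients are the entries of the matrix in the formula. A telescoping sum then writes the network's prediction as the same combination of the targets, plus a remainder that the Cauchy–Schwarz inequality controls.

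The proof covers arbitrary correlation matrices, including singular ones, and every way in which the ratio of latent to input dimension can vanish. It also removes the need to estimate the effect of the first stage on the expected error, which the original derivation leaves implicit.

## 2. Related Work

Hiratani (2024) introduced the latent-factor model and solved it for two tasks. Li and Hiratani (2025) obtained the general formula, and theirs is the only earlier proof of it that we know. Zheng et al. (2026) studied data selection in a two-task variant, again using the scaled-transpose approximation.

Evron et al. (2022) analyzed continual linear regression as a sequence of projections, that is, as the block Kaczmarz method. Kaczmarz's method is in turn equivalent to Gauss–Seidel iteration on the Gram matrix (Björck & Elfving, 1979), whose dependence on ordering was examined by Oswald and Zhou (2015). The matrix $I-H$ below is the iteration matrix of a backward Gauss–Seidel sweep. One could approach the formula through this equivalence, by proving that the random Gram matrix concentrates and then justifying the exchange of limit and expectation. Our argument needs neither step.

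The residuals we use are those of the Kaczmarz algorithm in a Hilbert space (Kwapień & Mycielski, 2001; Haller & Szwarc, 2005). We run that algorithm in reverse order on Gaussian random variables, where orthogonality means independence, and pair its residuals with the weights of the actual learner. The two moment estimates are classical, and we include their proofs. One is a moment of Hotelling's (1931) statistic. The other bounds the norm of a square Gaussian matrix, for which we use a random test vector in the spirit of Dixon (1983).

## 3. Task-order Dependence of the Final Error

### 3.1. Model Setting

We use the model and notation of Li and Hiratani (2025). Task $\mu\in\{1,\dots,P\}$ turns a latent vector $\boldsymbol s\sim\mathcal N(0,I_{N_s})$ into an input $A_\mu\boldsymbol s\in\mathbb R^{N_x}$ and a target $B_\mu\boldsymbol s\in\mathbb R^{N_y}$. The entries of the mixing matrices are drawn as

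$$
(A_{1,ij},\dots,A_{P,ij})\sim\mathcal N\big(0,\tfrac1{N_s}C^{in}\big),\qquad
(B_{1,ij},\dots,B_{P,ij})\sim\mathcal N\big(0,\tfrac1{N_s}C^{out}\big),
$$

with all these vectors independent. Here $C^{in}$ and $C^{out}$ are any positive semi-definite $P\times P$ matrices with unit diagonal. We write $\langle\cdot\rangle$ for expectation, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm, which is the Euclidean norm on vectors.

A linear student starts from $W_0=0$ and runs gradient flow to convergence on each loss $\|B_\mu-WA_\mu\|_F^2$ in turn. Its weights obey (see Appendix A.1)

$$
W_\mu=W_{\mu-1}(I-U_\mu U_\mu^T)+B_\mu A_\mu^+, \tag{1}
$$

where $A_\mu^+$ is the pseudo-inverse of $A_\mu$ and the columns of $U_\mu$ are an orthonormal basis of its range. The quantity of interest is the average final error

$$
\bar\epsilon_f=\frac1{N_y}\sum_{\nu=1}^P\big\langle\|B_\nu-W_PA_\nu\|_F^2\big\rangle .
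$$

### 3.2. Analysis of the Final Error

Let $C^{in,U}$ be the strictly upper-triangular part of $C^{in}$. The matrix $I+C^{in,U}$ is triangular with unit diagonal, so we can define

$$
H=(I+C^{in,U})^{-1}C^{in}. \tag{2}
$$

The following result is proved in Appendix A.2.

**Theorem 3.1.** *Whenever $N_x\ge N_s+4$,*

$$
\Big|\sqrt{\bar\epsilon_f}-\big\|(C^{out})^{1/2}(I-H)\big\|_F\Big|\le\sqrt{13P^5\delta},
\qquad \delta=\frac{N_s+1}{N_x-N_s-3}. \tag{3}
$$

*In particular, for any given $P$, $C^{in}$ and $C^{out}$, and along any sequence of dimensions with $N_s/N_x\to0$,*

$$
\bar\epsilon_f\to\Big\|(C^{out})^{1/2}\big(I-(I+C^{in,U})^{-1}C^{in}\big)\Big\|_F^2. \tag{4}
$$

Eq. 4 is the theorem of Li and Hiratani. Note that $N_s$ may stay bounded or diverge, and $N_y$ is unrestricted. The proof also gives $H$ a meaning: after training, $W_PA_\nu$ is close in mean square to $\sum_\mu H_{\mu\nu}B_\mu$. Thus, $H_{\mu\nu}$ is the weight of the $\mu$-th target in the network's response to the $\nu$-th task.

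### 3.3. Illustration with Two Tasks

Let $P=2$, $C^{in}_{12}=a$ and $C^{out}_{12}=b$, and test the network on the first task. Regressing out $A_2$ and then $A_1$ gives

$$
A_1=aA_2+Z_2,\qquad Z_2=(1-a^2)A_1+Z_1,
$$

where $Z_2$ is independent of $A_2$ and $Z_1$ is independent of $A_1$. Because each task is fitted exactly when it is learned,

$$
W_2A_1=aB_2+(1-a^2)B_1+(W_2-W_1)Z_2+(W_1-W_0)Z_1 .
$$

In each of the last two terms, the update acts only on an $N_s$-dimensional subspace of $\mathbb R^{N_x}$, and the residual is independent of that subspace. These terms are therefore small. The error that remains is $B_1-aB_2-(1-a^2)B_1=a^2B_1-aB_2$. Its mean square per output is $a^2(a^2-2ab+1)$, in agreement with Hiratani (2024). The general proof is this calculation with $P$ steps.

## 4. Discussion

We derived the task-order formula from two properties of learning: each task is fitted exactly, and each update is confined to the input subspace of the current task. The upper-triangular matrix appears because tasks are regressed out in the reverse of their training order. No expectation of a product of correlated input matrices has to be evaluated.

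### Limitations

Eq. 3 goes beyond the fixed-$P$ statement by allowing $P=o\big((N_x/N_s)^{1/5}\big)$, but we have not optimized this exponent or the constant. The proof also relies on the Gaussian assumption of the model, notably to pass from zero correlation to independence. Other task distributions would need a further argument.

## Appendix A. Derivation of the Final Error

### A.1. The Weight after Each Task

For $N_x\ge N_s$, every $A_\mu$ has full column rank almost surely. Hence $A_\mu^+=(A_\mu^TA_\mu)^{-1}A_\mu^T$, and we may take $U_\mu=A_\mu(A_\mu^TA_\mu)^{-1/2}$.

Under the gradient flow $\dot W=(B_\mu-WA_\mu)A_\mu^T$, the error $B_\mu-WA_\mu$ at time $t$ equals $(B_\mu-W_{\mu-1}A_\mu)e^{-tA_\mu^TA_\mu}$. Integrating $\dot W$ over $t\ge0$ gives

$$
\Delta_\mu\equiv W_\mu-W_{\mu-1}=(B_\mu-W_{\mu-1}A_\mu)A_\mu^+=B_\mu A_\mu^+-W_{\mu-1}U_\mu U_\mu^T, \tag{5}
$$

which is Eq. 1. In particular,

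$$
W_\mu A_\mu=B_\mu,\qquad \Delta_\mu=\Delta_\mu U_\mu U_\mu^T. \tag{6}
$$

### A.2. Proof of Theorem 3.1

Eq. 1 acts on each output row separately, and all rows have the same distribution. We may therefore assume $N_y=1$, so that $B_\mu$ and $W_\mu$ are row vectors.

**Independent residuals.** Fix a test task $\nu$ and set

$$
Z_\mu=A_\nu-\sum_{\rho=\mu}^PH_{\rho\nu}A_\rho,\qquad\text{so that}\qquad Z_{P+1}=A_\nu,\quad Z_{\mu+1}=Z_\mu+H_{\mu\nu}A_\mu .
$$

By Eq. 2, an entry of $A_\mu$ and the corresponding entry of $Z_\mu$ have covariance

$$
\frac1{N_s}\Big(C^{in}_{\mu\nu}-\sum_{\rho\ge\mu}C^{in}_{\mu\rho}H_{\rho\nu}\Big)
=\frac1{N_s}\big[C^{in}-(I+C^{in,U})H\big]_{\mu\nu}=0 .
$$

Entries in different positions are independent, and all entries are jointly Gaussian. Thus, $Z_\mu$ is independent of $A_\mu$.

The entries of $Z_\mu$ are i.i.d. $\mathcal N(0,\sigma_\mu^2)$ for some $\sigma_\mu\ge0$. Since $Z_{\mu+1}$ is $Z_\mu$ plus an independent term, $\sigma_\mu^2\le\sigma_{\mu+1}^2\le\dots\le\sigma_{P+1}^2=1/N_s$. Conditioning on $A_\mu$, we see that $U_\mu^TZ_\mu$ is an $N_s\times N_s$ matrix with i.i.d. $\mathcal N(0,\sigma_\mu^2)$ entries.

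**Telescoping.** Since $W_\mu A_\mu=B_\mu$,

$$
W_\mu Z_{\mu+1}-W_{\mu-1}Z_\mu=H_{\mu\nu}B_\mu+\Delta_\mu Z_\mu .
$$

Summing over $\mu$ and using $W_0=0$, we obtain the exact identity

$$
B_\nu-W_PA_\nu=\sum_{\mu=1}^P(I-H)_{\mu\nu}B_\mu-R_\nu,\qquad R_\nu=\sum_{\mu=1}^P\Delta_\mu Z_\mu . \tag{7}
$$

Because $\langle B_\mu B_\rho^T\rangle=C^{out}_{\mu\rho}$, the first term yields the claimed formula:

$$
\sum_{\nu=1}^P\Big\langle\Big\|\sum_{\mu=1}^P(I-H)_{\mu\nu}B_\mu\Big\|^2\Big\rangle
=\operatorname{tr}\big[(I-H)^TC^{out}(I-H)\big]
=\big\|(C^{out})^{1/2}(I-H)\big\|_F^2. \tag{8}
$$

**The remainder.** Orthogonal projections do not increase norms. By Eqs. 1 and 5, both $\|W_\mu\|$ and $\|\Delta_\mu\|$ are therefore at most $\|W_{\mu-1}\|+\|B_\mu A_\mu^+\|$, and hence at most $\sum_{\rho\le\mu}\|B_\rho A_\rho^+\|$. With $\Delta_\mu=\Delta_\mu U_\mu U_\mu^T$, this gives

$$
\|R_\nu\|\le\sum_{1\le\rho\le\mu\le P}\|B_\rho A_\rho^+\|\,\|U_\mu^TZ_\mu\| .
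$$

Lemma A.1 below shows that $\langle\|B_\rho A_\rho^+\|^4\rangle\le\delta^2$ and $\langle\|U_\mu^TZ_\mu\|^4\rangle\le13^2$. By the Cauchy–Schwarz inequality, each summand has mean square at most $13\delta$, whatever the dependence between its two factors. There are at most $P^2$ summands, so $\langle\|R_\nu\|^2\rangle\le13P^4\delta$ and

$$
\sum_{\nu=1}^P\big\langle\|R_\nu\|^2\big\rangle\le13P^5\delta. \tag{9}
$$

Now apply the triangle inequality for the norm $\big(\sum_\nu\langle\|X_\nu\|^2\rangle\big)^{1/2}$ to Eq. 7. Together with Eqs. 8 and 9, it gives Eq. 3. Eq. 4 follows because $\delta\to0$ when $N_s/N_x\to0$. ∎

### A.3. Two Gaussian Fourth Moments

**Lemma A.1.**

*(a) Let $N\ge n+4$, and let all entries of $b\in\mathbb R^{1\times n}$ and $A\in\mathbb R^{N\times n}$ be i.i.d. centered Gaussians of positive variance. Then*

$$
\big\langle\|bA^+\|^4\big\rangle=\frac{n(n+2)}{(N-n-1)(N-n-3)}\le\Big(\frac{n+1}{N-n-3}\Big)^2 .
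$$

*(b) If $G\in\mathbb R^{n\times n}$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, then $\langle\|G\|^4\rangle\le(13n\sigma^2)^2$.*

*Proof.* By scaling, we may take all variances to be one. We use the chi-square moments $\langle(\chi^2_m)^k\rangle=m(m+2)\cdots(m+2k-2)$ and, for $m>4$, $\langle(\chi^2_m)^{-2}\rangle=1/[(m-2)(m-4)]$.

(a) The law of $A$ is invariant under right multiplication by an orthogonal matrix. Given $b$, the quantity $\|bA^+\|^2=b(A^TA)^{-1}b^T$ therefore has the law of $\|b\|^2[(A^TA)^{-1}]_{11}$. By the Schur complement formula, $1/[(A^TA)^{-1}]_{11}$ is the squared distance from the first column of $A$ to the span of the other $n-1$ columns, which has law $\chi^2_{N-n+1}$. Thus, $\|bA^+\|^2$ is distributed as a ratio $\chi^2_n/\chi^2_{N-n+1}$ of independent variables, and the claim follows.

(b) Let $g\sim\mathcal N(0,I_n)$ be independent of $G$, and let $v$ be a unit top right singular vector of $G$. Then $\|Gg\|\ge\|G\|\,|v^Tg|$. Given $G$, the variable $v^Tg$ is standard normal. Given $g$, the vector $Gg$ has law $\mathcal N(0,\|g\|^2I_n)$. Hence, for every integer $k\ge1$,

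$$
(2k-1)!!\,\big\langle\|G\|^{2k}\big\rangle\le\big\langle\|Gg\|^{2k}\big\rangle=\big[n(n+2)\cdots(n+2k-2)\big]^2\le(n+k)^{2k},
$$

where the last step is the AM–GM inequality. Choose $k=2n$ and use $(2k-1)!!\ge k!\ge(k/e)^k$ to get $\langle\|G\|^{2k}\rangle\le(9en/2)^k\le(13n)^k$. Since $k\ge2$, Jensen's inequality gives $\langle\|G\|^4\rangle\le(13n)^2$. ∎

## Appendix B. Relation to the Scaled-transpose Approximation

This appendix is not used in the proof of Theorem 3.1. It shows that Eq. 4 also holds for the approximate weights with which Li and Hiratani compute, namely $\tilde W_0=0$ and

$$
\tilde W_\mu=\tilde W_{\mu-1}(I-\gamma A_\mu A_\mu^T)+\gamma B_\mu A_\mu^T,\qquad\gamma=N_s/N_x .
$$

Again take $N_y=1$. Put $E_\mu=\gamma A_\mu A_\mu^T-U_\mu U_\mu^T$ and $\eta=\max_\mu\|E_\mu\|$. Eq. 6 gives

$$
\tilde W_\mu-W_\mu=(\tilde W_{\mu-1}-W_{\mu-1})(I-\gamma A_\mu A_\mu^T)+\Delta_\mu E_\mu .
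$$

Both $\|I-\gamma A_\mu A_\mu^T\|$ and $\sqrt\gamma\,\|A_\nu\|$ are at most $1+\eta$, so

$$
\|(\tilde W_P-W_P)A_\nu\|\le\eta(1+\eta)^P\cdot\gamma^{-1/2}\sum_{\mu=1}^P\|\Delta_\mu\| .
$$

As $\gamma\to0$, the factor $\gamma^{-1/2}\sum_\mu\|\Delta_\mu\|$ stays bounded in $L^4$, by the bound on $\|\Delta_\mu\|$ in Appendix A.2 and Lemma A.1(a). For every $t>0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $\sqrt\gamma A_\mu$ lie within $\sqrt\gamma+t/\sqrt{N_x}$ of one (Davidson & Szarek, 2001, Theorem II.13). Hence $\eta\to0$ in $L^p$ for every finite $p$. By the Cauchy–Schwarz inequality, $(\tilde W_P-W_P)A_\nu\to0$ in mean square, so the exact and approximate errors have the same limit.
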